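# Per-Node Complexity of Decentralized Optimization with Mixed Affine Constraints: Randomization Saves a Factor $\sqrt n$

Claude

*Autonomous unpublished manuscript*

## Abstract

We study smooth, strongly convex optimization on a network of $n$ nodes under coupled, local and shared variable affine constraints. The method of Yarmoshik, Nguyen, Rogozin and Gasnikov (2026) is optimal in synchronous rounds, and every node takes part in each of its matrix products. We show that most of these products are unnecessary. When the coupled and shared constraints have condition numbers at least $n$, a randomized method cuts the number of products per node by a factor $\sqrt n$ for these two types and by $\sqrt n/\log n$ for local constraints. Three of the five round counts are unchanged, and the other two grow by at most $\log n$. Among zero-respecting methods, the new counts are optimal up to that logarithm, and no deterministic method improves on the earlier counts. Strong convexity is needed only on the feasible set.

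## 1. Introduction

The subject of this paper is the problem

$$
\min_{x_1,\dots,x_n,\tilde x}\ \sum_{i=1}^n f_i(x_i,\tilde x)\quad\text{s.t.}\quad \sum_{i=1}^n(A_ix_i-b_i)=0,\quad C_ix_i=c_i,\quad \widetilde C_i\tilde x=\tilde c_i. \tag{P}
$$

The data with index $i$ belong to node $i$ of a connected network with $n\ge2$ nodes. A node can evaluate $\nabla f_i$, multiply by its matrices and their transposes, and send vectors to its neighbors. The three constraints are called **coupled**, **local** and **shared variable** constraints, in that order.

Yarmoshik et al. (2026) count multiplications by block matrices such as $\operatorname{diag}(A_1,\dots,A_n)$. Each of them consists of $n$ local products. We therefore track two costs for each oracle.

**Rounds.** In one round, any set of nodes calls the oracle once.

**Load.** The load of a node is the expected number of calls it makes. Loads determine the total computation.

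The two costs coincide for the earlier method. Our aim is to find the smallest possible load while essentially keeping the number of rounds.

**Vertical Federated Learning.** Consider minimizing $\ell(Z)+\sum_ir_i(X_i)$ subject to $\sum_iF_iX_i=Z$, with $Z$ stored at one node. A product with the feature matrix $F_i$ is a pass over the data of node $i$. If there are more samples than features, the coupled condition number is at least $n$, and our bound on the number of passes is smaller by a factor $\sqrt n$. Our assumptions also admit the logistic loss with ridge regularizers, although this loss is not strongly convex.

**Related Work.** The closest result is Theorem 4.6 of Yarmoshik et al. (2026), recalled in Section 3. It builds on optimal methods for consensus (Scaman et al., 2017), affine constraints (Salim et al., 2022) and coupled constraints (Yarmoshik et al., 2024b). Obzherin et al. (2026) extend it by letting $\tilde x$ enter the coupled constraint. All these methods are deterministic.

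Sampling is a known way to save products on a single machine. Constraint rows are sampled by Strohmer and Vershynin (2009), Mishchenko and Richtárik (2019) and Tondji et al. (2023). Variables are sampled by Necoara and Takáč (2018), and by Li and Grigas (2026), who give accelerated block-coordinate methods for a coupled constraint of full row rank. In distributed settings, Liu et al. (2024) reduce local oracle calls for consensus finite sums, and Beznosikov et al. (2026) study partial participation in vertical federated learning. We know of no result that gives the saving for all three constraint types together while controlling gradients and rounds. The sources of our tools are named where they are used.

**Our Contributions.**

- Theorem 4.3 gives a family of methods indexed by $q\in[1,n]$. At $q=1$ it yields the earlier bounds under a weaker assumption. At $q=n$ it yields the loads in Table 1.
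- Theorem 5.2 gives the randomized lower bounds in Table 1. It also shows that the earlier loads are optimal among deterministic methods.
- Proposition 5.3 shows that the lower bound for $A$ is attained even when it is smaller than the load in Theorem 4.3.

**Notation.** Bold letters denote stacked vectors and block-diagonal matrices, such as $\mathbf x$ and $\mathbf A$. The projector onto $\ker C_i$ is $P_i$. We put

$$
S_A=\frac1n\sum_iA_iP_iA_i^\top,\qquad \widetilde S=\frac1n\sum_i\widetilde C_i^\top\widetilde C_i,
$$

$$
a=\frac{\max_i\|A_i\|^2}{\lambda_{\min^+}(S_A)},\qquad s=\frac{\max_i\|\widetilde C_i\|^2}{\lambda_{\min^+}(\widetilde S)},\qquad \kappa_C=\frac{\|\mathbf C\|^2}{\lambda_{\min^+}(\mathbf C^\top\mathbf C)}.
$$

Here $\lambda_{\min^+}$ is the bottom of the nonzero spectrum. A ratio is set to $1$ if the matrix in its denominator is zero. Yarmoshik et al. (2026) write $\widetilde\kappa_{AC}$ for $a$ and $\hat\kappa_{\widetilde C^\top}$ for $s$. Upper bounds may replace these numbers throughout. The proofs also hold in $\ell_2$ when the numbers are finite.

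| Oracle | Yarmoshik et al. (2026) | Theorem 4.3, $q=n$ | Randomized lower bound |
|---|---|---|---|
| Grad. | $1$ | $1$ | $1$ |
| Mat. $A$ | $\sqrt a$ | $1+\sqrt{a/n}$ | $\sqrt{a/n}$ |
| Mat. $C$ | $\sqrt{a\kappa_C}$ | $(1+\sqrt{a/n})\sqrt{\kappa_C}\,\log(2\min\{a,n\})$ | $(1+\sqrt{a/n})\sqrt{\kappa_C}$ |
| Mat. $\widetilde C$ | $\sqrt s$ | $\min\{s/n,\sqrt{s/n}\}$ | $\min\{s/n,\sqrt{s/n}\}$ |

*Table 1. Load per node, without the common factor $\sqrt{\kappa_f}\log(1/\varepsilon)$, where $\kappa_f$ is the condition number of the objective. The lower bound for $A$ assumes $\kappa_fa\ge n$.*

**Paper Organization.** Section 2 develops the general tools. Section 3 fixes the assumptions and recalls the known theorem. Section 4 applies the tools to (P), and Section 5 states the lower bounds. Proofs are in the appendices.

## 2. Optimization with Affine Constraints

### 2.1 Acceleration with Rough Projections

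Consider minimizing $F$ over a closed affine set $\mathcal A=u^*+\mathcal K$, where $u^*$ is the minimizer and $\mathcal K$ is a linear subspace.

**Assumption 2.1.** $F$ is convex and $L$-smooth on the whole space, and $\mu$-strongly convex on $\mathcal A$, with $0<\mu\le L$.

**Definition 2.2.** Fix $\theta=1/2000$. A *rough projector* onto $\mathcal A$ is a random map $\mathcal P$ such that, for every $u$,

$$
\mathcal P(u)-u\in\mathcal K^\perp,\qquad \mathbb E\operatorname{dist}^2(\mathcal P(u),\mathcal A)\le\theta\operatorname{dist}^2(u,\mathcal A).
$$

Each call uses fresh randomness.

**Algorithm 1.** Set $\tau=\frac12\sqrt{\mu/L}$, $\beta=\frac{1-\tau}{1+\tau}$ and $u^0=u^{-1}=w^{-1}=g^{-1}=0$. For $k=0,1,\dots$:

1. $w^k=u^k+\beta(u^k-u^{k-1})$ and $g^k=\nabla F(w^k)$.
2. $v^k=u^k+w^k-w^{k-1}-(g^k-g^{k-1})/(2L)$.
3. $u^{k+1}=\mathcal P(v^k)$.

This is the Mudag recursion of Ye et al. (2023), with averaging replaced by $\mathcal P$. As in Li and Lin (2021), we pay for gradient differences with the slack in Nesterov's inequality. This keeps $\theta$ independent of $L/\mu$.

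**Theorem 2.3 (Appendix A).** Let Assumption 2.1 hold and put $R^2=\|u^*\|^2+\|\nabla F(u^*)\|^2/L^2$. Then

$$
\mathbb E\|u^k-u^*\|^2\le134\,(L/\mu)\,R^2(1-\tau)^k.
$$

### 2.2 Sampled Quadratic Minimization

Let $M=M_0+M_1+\dots+M_n$, with positive semidefinite terms. Suppose that, for some $q,\chi\ge1$,

$$
\|M\|\le1,\qquad \|M_i\|\le1/q\quad(i\ge1),\qquad \lambda_{\min^+}(M)\ge1/\chi. \tag{1}
$$

We minimize $\phi(v)=\frac12\langle v-v^*,M(v-v^*)\rangle$, starting from $v^0\in v^*+\operatorname{Im}M$.

**Algorithm 2.** Given an initial weight $\Lambda\ge1$, set $w=z=v^0$. While $\Lambda<2\chi/\theta$, run the following epoch.

1. Set $m=\lceil\sqrt{\min\{\Lambda,q\}}\rceil$, $p=\min\{1,m/q\}$ and $y_0=w$.
2. Set $\alpha=\sqrt\Lambda/2$, $Y=\Lambda/2$, $\omega=\Lambda/(2m)$ and $\Sigma=Y+\omega+\alpha$.
3. For $t=1,\dots,m$:
   - Set $x=(Yy_{t-1}+\omega w+\alpha z)/\Sigma$.
   - Sample each $i\ge1$ independently with probability $p$, and let $\widehat M=M_0+\frac1p\sum_{i\text{ sampled}}M_i$.
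   - Set $g=\widehat M(x-v^*)$ if $\Lambda<q$, and $g=\nabla\phi(w)+\widehat M(x-w)$ otherwise.
   - Set $z\leftarrow z-\alpha g$ and $y_t=x-\alpha^2g/\Sigma$.
4. Set $\Lambda\leftarrow\Lambda+m\alpha$, and then $w\leftarrow\big(Yy_m+(\omega+\alpha)\sum_{t=1}^my_t\big)/\Lambda$.

The output is $w$. When $\nabla\phi(w)$ is needed, it is computed once per epoch and counted as one more step.

The epochs with $\Lambda\ge q$ are a form of minibatch Katyusha (Allen-Zhu, 2018). The earlier epochs use the fact that the noise vanishes at the solution, as in Woodworth and Srebro (2021).

**Lemma 2.4 (Appendix B).** In both cases below, Algorithm 2 takes $O(\sqrt\chi)$ steps. Each $M_i$ with $i\ge1$ is used $O(\min\{\chi/q,\sqrt{\chi/q}\})$ times in expectation.

1. With initial weight $1$, the output satisfies $\mathbb E\|w-v^*\|^2\le\theta\|v^0-v^*\|^2$ and $w-v^0\in\operatorname{Im}M$.
2. If $\chi\ge q$ and the initial weight is $\chi$, then $\mathbb E\phi(w)\le\theta\phi(v^0)$. In this case the vectors $M_i(x-v^*)$ are never needed individually.

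### 2.3 Chebyshev Acceleration

For $\kappa\ge1$ and $0<\delta\le\frac12$, there is a polynomial $\pi$ of degree $O(\sqrt\kappa\log(1/\delta))$ with

$$
\pi(0)=1,\qquad 0\le\pi\le\delta\ \text{ on }[1/\kappa,1]. \tag{2}
$$

Indeed, we may assume $\kappa\ge2$. With $T_k$ the Chebyshev polynomial, take $\pi(t)=T_k\big(\frac{\kappa+1-2\kappa t}{\kappa-1}\big)^2/T_k\big(\frac{\kappa+1}{\kappa-1}\big)^2$ and use $T_k\big(\frac{\kappa+1}{\kappa-1}\big)\ge\frac12e^{2k/\sqrt\kappa}$.

## 3. Existing Results for Mixed Constraints

### 3.1 Notation and Assumptions

The network has diameter $D$ and a gossip matrix $W$. This matrix is symmetric, positive semidefinite, supported on the edges and the diagonal, and has kernel $\operatorname{span}\{\mathbf 1\}$. We put $\kappa_W=\|W\|/\lambda_{\min^+}(W)$.

As in the earlier work, the spectral bounds are known to the nodes. We rescale $W$ and the constraints so that each of $W,\mathbf A,\mathbf C,\widetilde{\mathbf C}$ has norm $1$, unless it is zero.

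**Assumption 3.1.** Problem (P) is feasible, and each $f_i$ is convex and $L$-smooth. On the feasible set, the objective is $\mu$-strongly convex in the norm $(\|\mathbf x\|^2+n\|\tilde x\|^2)^{1/2}$. We write $\kappa_f=L/\mu\ge1$.

The strong convexity condition holds, in particular, if every $f_i$ is $\mu$-strongly convex.

Node $i$ outputs a pair $(x_i,\tilde x_i)$. The *error* of a method is

$$
\mathbb E\sum_i\big(\|x_i-x_i^*\|^2+\|\tilde x_i-\tilde x^*\|^2\big).
$$

### 3.2 The Known Bound

**Theorem 3.2 (Yarmoshik et al., 2026, Theorem 4.6).** Let every $f_i$ be $L$-smooth and $\mu$-strongly convex. A deterministic method reaches error $\varepsilon$ with round counts equal to $O(\sqrt{\kappa_f}\log(1/\varepsilon))$ times

$$
1,\qquad\sqrt a,\qquad\sqrt{a\kappa_C},\qquad\sqrt s,\qquad(\sqrt a+\sqrt s)\sqrt{\kappa_W}
$$

for gradients, $A$, $C$, $\widetilde C$ and communication, respectively.

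This theorem serves only for comparison. Our proofs do not use it.

## 4. Randomized Algorithms for Smooth Strongly Convex Problems

The plan is to rewrite the constraints so that each node contributes a term of norm at most $1/q$, as (1) requires.

Fix $q\in[1,n]$ and put $\delta=1/(2\sqrt q)$. Let $J$ replace every block of a stacked vector by the average of the blocks. We use an operator

$$
Q=J+E,\qquad 0\preceq E\preceq\delta(I-J).
$$

One choice is $Q=\pi(W)\otimes I$, with $\pi$ from (2). Another is $Q=J$, computed on a breadth-first spanning tree. The cheaper choice takes $O(\Gamma_q)$ communication rounds, where

$$
\Gamma_q=\min\{D,\ \sqrt{\kappa_W}\log 2q\}.
$$

If $U_i$ places a vector in block $i$, then

$$
\|QU_i\|^2\le\frac1n+\delta^2\le\frac5{4q}. \tag{3}
$$

### 4.1 Shared Variable Constraints

Each node keeps a copy $\tilde x_i$ of the shared variable. The feasible copies form the set

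$$
\widetilde{\mathcal A}=\{\mathbf 1\otimes\tilde x:\ \widetilde C_i\tilde x=\tilde c_i\text{ for all }i\}.
$$

We apply Lemma 2.4(1) with

$$
M_0=\tfrac12(I-Q),\qquad M_i=\tfrac12QU_i\widetilde C_i^\top\widetilde C_iU_i^\top Q. \tag{4}
$$

**Lemma 4.1 (new, Appendix C).** There is a rough projector onto $\widetilde{\mathcal A}$ that uses $O(\sqrt s)$ applications of $Q$ and $O(\sqrt s)$ rounds of $\widetilde C$. Its load for $\widetilde C$ is $O(\min\{s/q,\sqrt{s/q}\})$.

### 4.2 Coupled and Local Constraints

Assume here that $q\le a$. Take $\pi$ from (2) with $\kappa=\kappa_C$, and write $\pi(t)=1-t\psi(t)$. Define

$$
h_i(x)=x-\psi(C_i^\top C_i)C_i^\top(C_ix-c_i),\qquad H_i=\pi(C_i^\top C_i).
$$

The affine map $h_i$ has linear part $H_i$, and its fixed points are the solutions of $C_ix=c_i$. Let $h$ apply these maps blockwise.

As in Yarmoshik et al. (2024b), we add a variable $\mathbf y$ that ranges over $\ker J$. The constraint is written as $r(\mathbf x,\mathbf y)=0$, where

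$$
r(\mathbf x,\mathbf y)=\begin{pmatrix}Q(\mathbf Ah(\mathbf x)-\mathbf b)+(I-Q)\mathbf y\\ 2\delta\,(\mathbf x-h(\mathbf x))\end{pmatrix}. \tag{5}
$$

The small weight $2\delta$ allows the local constraints to be sampled. The map $h$ in the first row prevents this weight from spoiling the condition number.

**Lemma 4.2 (new, Appendix D).** There is a linear map $G$ with $\|G\|\le1$ such that

$$
\mathcal A_0:=\{r=0\}=\Big\{(\mathbf x,\ G(\mathbf{Ax}-\mathbf b)):\ \sum_i(A_ix_i-b_i)=0,\ \mathbf{Cx}=\mathbf c\Big\}.
$$

There is a rough projector onto $\mathcal A_0$ that uses $O(\sqrt a)$ applications of $Q$. For $A$ it takes $O(\sqrt a)$ rounds and has load $O(\sqrt{a/q})$. For $C$, both counts are multiplied by $\sqrt{\kappa_C}\log2q$.

### 4.3 Mixed Constraints

We run Algorithm 1 on $\mathcal A_0\times\widetilde{\mathcal A}$ with these two projectors. Put

$$
R^2=\|\mathbf x^*\|^2+n\|\tilde x^*\|^2+\|\mathbf{Ax}^*-\mathbf b\|^2+\frac1{L^2}\sum_i\|\nabla f_i(x_i^*,\tilde x^*)\|^2,
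$$

$$
T=\sqrt{\kappa_f}\,\log\big(2+\kappa_fR^2/\varepsilon\big).
$$

**Theorem 4.3 (new, Appendix E).** Let Assumption 3.1 hold. Fix $q\in[1,n]$ and put $q_A=\min\{q,a\}$. One decentralized method reaches error $\varepsilon$ with all of the following costs, up to absolute constants.

| Oracle | Rounds | Load of every node |
|---|---|---|
| Grad. | $T$ | $T$ |
| Mat. $A$ | $T\sqrt a$ | $T\sqrt{a/q_A}$ |
| Mat. $C$ | $T\sqrt{a\kappa_C}\,\log2q_A$ | $T\sqrt{a\kappa_C/q_A}\,\log2q_A$ |
| Mat. $\widetilde C$ | $T\sqrt s$ | $T\min\{s/q,\sqrt{s/q}\}$ |

The number of communication rounds is $O(T(\sqrt a+\sqrt s)\Gamma_q)$.

At $q=1$ the method is deterministic and has the bounds of Theorem 3.2. At $q=n$ it has the loads of Table 1. Communication does not increase when $D=O(\sqrt{\kappa_W})$, as for paths, rings, planar grids and stars with their Laplacians. On other graphs it increases by at most a factor $O(\log n)$.

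**Remark 4.4.** Suppose that all $\widetilde C_i$ equal one matrix $\widetilde C$. The method accesses this constraint only through $v\mapsto\widetilde C^\top(\widetilde Cv-\tilde c)$ and its linear part. Multiply this map by $\psi(\widetilde C^\top\widetilde C)$, taking $\delta=\frac12$ and $\kappa=\kappa_{\widetilde C}$, the condition number of $\widetilde C^\top\widetilde C$ on its range. The result is an equivalent constraint with $s\le2$.

The costs become $O(T\sqrt a\,\Gamma_q)$ communication rounds, $O(T\sqrt{\kappa_{\widetilde C}})$ rounds of $\widetilde C$, and load $O(T\sqrt{\kappa_{\widetilde C}}/q)$. This also covers the identical-constraint clause of the earlier theorem.

## 5. Lower Bounds

**Definition 5.1.** An *index* is a coordinate of a variable or a row of a constraint. It is *discovered* once it appears in the support of a right-hand side or of an oracle answer. A method is *zero-respecting* if its queries and output are supported on discovered indices. It may choose nodes, oracles and queries adaptively and at random, and communication is free. It is *deterministic* if its choices depend only on the parameters, the right-hand sides and previous answers.

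Linear-span methods started at zero belong to this class, including those of Theorems 3.2 and 4.3.

**Theorem 5.2 (new, Appendix F).** Let $\kappa_f\ge2$, $a\ge3$, $s\ge10$, $\kappa_C\ge36$ and $\varepsilon\le e^{-12}$. Consider instances in $\ell_2$ whose condition numbers are at most these values and whose functions $f_i$ are all $L$-smooth and $\mu$-strongly convex. Suppose that a zero-respecting method has error at most $\varepsilon(\|\mathbf x^*\|^2+n\|\tilde x^*\|^2)$ on each of them.

Then, for each oracle, there is an instance on which the load averaged over the nodes is $\Omega(\sqrt{\kappa_f}\log(1/\varepsilon))$ times the following quantity.

| Oracle | Randomized method | Deterministic method |
|---|---|---|
| Grad. | $1$ | $1$ |
| Mat. $A$ | $\sqrt{a/n}$, if $\kappa_fa\ge n$ | $\sqrt a$ |
| Mat. $C$ | $(1+\sqrt{a/n})\sqrt{\kappa_C}$ | $\sqrt{a\kappa_C}$ |
| Mat. $\widetilde C$ | $\min\{s/n,\sqrt{s/n}\}$ | $\sqrt s$ |

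Thus, as $\varepsilon\to0$, Theorem 4.3 with $q=n$ has optimal load for gradients and $\widetilde C$. Its load for $C$ is optimal up to $\log(2\min\{a,n\})$, and its load for $A$ is optimal when $a\ge n$.

For $a<n$ the method uses $O(1)$ products with $A_i$ per gradient, so the sum of these two loads is still optimal. The lower bound for $A$ alone is then attained by another method, for which we do not bound the other costs.

**Proposition 5.3 (new, Appendix G).** Let $a\le n$, and let every $f_i$ be $L$-smooth and $\mu$-strongly convex. A zero-respecting method reaches error $\varepsilon$ with load $O\big((1+\sqrt{\kappa_fa/n})\log(1/\varepsilon)\big)$ for $A$. The dependence on the initial error inside the logarithm is omitted.

## 6. Conclusion

The earlier bounds for (P) are the exact per-node complexity of deterministic zero-respecting methods. Randomization lowers them by a polynomial factor in $n$ for all three constraint matrices at once. The gain is in computation, so it does not conflict with the known lower bounds on rounds.

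Two questions remain open. The first is whether the factors $\log2q$ and $\log 2q_A$ can be removed. The second is whether, for $a<n$, the load of Proposition 5.3 can be reached together with the other costs of Theorem 4.3.

## A. Proof of Theorem 2.3

Let $\Pi$ be the projector onto $\mathcal K^\perp$. Put $e(u)=\Pi(u-u^*)$, so that $\bar u=u-e(u)$ is the projection of $u$ onto $\mathcal A$. Assume $F(u^*)=0$, and set $u^{-2}=0$ and $e_k=e(u^k)$.

**The projected iterates.** The vector $u^{k+1}-w^k+g^k/(2L)$ is zero for $k=-1$. At step $k$ it changes by $u^{k+1}-v^k\in\mathcal K^\perp$. Hence

$$
\bar u^{k+1}=\bar w^k-(I-\Pi)g^k/(2L). \tag{6}
$$

Define $z^k=(\bar u^k-(1-\tau)\bar u^{k-1})/\tau$ and $o=(1-\tau)\bar u^k+\tau u^*$. The choice of $\beta$ gives $(1+\tau)\bar w^k=\bar u^k+\tau z^k$. Therefore

$$
\bar u^{k+1}-o=\tau(z^{k+1}-u^*),\qquad \bar w^k-o=\tau\big((1-\tau)z^k+\tau\bar w^k-u^*\big).
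$$

Let $\ell(u)=F(w^k)+\langle g^k,u-w^k\rangle$. By (6),

$$
\ell(\bar u^{k+1})-\ell(o)=L\big(\|\bar w^k-o\|^2-\|\bar u^{k+1}-o\|^2-\|\bar u^{k+1}-\bar w^k\|^2\big).
$$

Since $L\tau^2=\mu/4$, convexity of the squared norm gives

$$
\begin{aligned}
\ell(\bar u^{k+1})+\tfrac\mu4\|z^{k+1}-u^*\|^2\le{}&(1-\tau)\big[\ell(\bar u^k)+\tfrac\mu4\|z^k-u^*\|^2\big]\\
&+\tau\big[\ell(u^*)+\tfrac\mu4\|\bar w^k-u^*\|^2\big]-L\|\bar u^{k+1}-\bar w^k\|^2.
\end{aligned}\tag{7}
$$

We estimate the three values of $\ell$. Convexity and smoothness give

$$
\ell(\bar u^k)\le F(\bar u^k)-\tfrac1{2L}\|\nabla F(\bar u^k)-g^k\|^2.
$$

At the midpoint of $u^*$ and $\bar w^k$, use $\ell\le F$ and strong convexity on $\mathcal A$. This gives

$$
\ell(u^*)+\tfrac\mu4\|\bar w^k-u^*\|^2\le F(\bar w^k)-\ell(\bar w^k)\le\tfrac L2\|e(w^k)\|^2.
$$

Smoothness and the Pythagorean theorem give

$$
F(\bar u^{k+1})+\tfrac1{2L}\|\nabla F(\bar u^{k+1})-g^k\|^2\le\ell(\bar u^{k+1})+L\|\bar u^{k+1}-\bar w^k\|^2+L\|e(w^k)\|^2.
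$$

Now define

$$
\Phi_k=F(\bar u^k)+\tfrac\mu4\|z^k-u^*\|^2+\tfrac1{2L}\|\nabla F(\bar u^k)-g^{k-1}\|^2,\qquad \Delta_k=\frac{\|g^k-g^{k-1}\|}{2L}.
$$

Substitute the three estimates into (7). Use $\tau\le\frac12$ and

$$
\|\nabla F(\bar u^k)-g^k\|^2+\|\nabla F(\bar u^k)-g^{k-1}\|^2\ge2L^2\Delta_k^2.
$$

The result is

$$
\Phi_{k+1}\le(1-\tau)\Phi_k-\tfrac L2\Delta_k^2+\tfrac{5L}4\|e(w^k)\|^2. \tag{8}
$$

**The infeasibility.** We have $e(w^k)=(1+\beta)e_k-\beta e_{k-1}$ and

$$
e(v^k)=(2+\beta)e_k-(1+2\beta)e_{k-1}+\beta e_{k-2}-\Pi(g^k-g^{k-1})/(2L).
$$

Let $\mathbb E_k$ denote expectation over the $k$-th call of $\mathcal P$. By Cauchy–Schwarz,

$$
\|e(w^k)\|^2\le5(\|e_k\|^2+\|e_{k-1}\|^2),
$$

$$
\mathbb E_k\|e_{k+1}\|^2\le20\theta\big(\|e_k\|^2+\|e_{k-1}\|^2+\|e_{k-2}\|^2+\Delta_k^2\big).
$$

Put $V_k=\Phi_k+L(50\|e_k\|^2+16\|e_{k-1}\|^2+\|e_{k-2}\|^2)$. Since $50\cdot20\theta=\frac12$, inequality (8) yields

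$$
\mathbb E_kV_{k+1}\le(1-\tau)\Phi_k+L\big(23\|e_k\|^2+8\|e_{k-1}\|^2+\tfrac12\|e_{k-2}\|^2\big)\le(1-\tau)V_k.
$$

Finally, $z^0=\bar u^0$ and $\nabla F(u^*)\perp\mathcal K$, so

$$
\Phi_0\le\tfrac74L\|\bar u^0-u^*\|^2+\|\nabla F(u^*)\|^2/L.
$$

Thus $V_0\le67LR^2$. Strong convexity on $\mathcal A$ gives $V_k\ge\frac\mu2\|u^k-u^*\|^2$, and the theorem follows. ∎

## B. Proof of Lemma 2.4

Translate so that $v^*=0$. All iterates lie in $\operatorname{Im}M$, because $0\preceq M_i\preceq M$.

**One step.** The estimate $\widehat M$ is unbiased. For every $d$, condition (1) gives

$$
\mathbb E\|(\widehat M-M)d\|^2=\frac{1-p}p\sum_{i\ge1}\|M_id\|^2\le\frac{1-p}{pq}\langle d,Md\rangle\le\frac2m\phi(d).
$$

Hence $\mathbb Eg=Mx$. Let $\mathcal V=\mathbb E\|g-Mx\|^2$.

- If $\Lambda\ge q$, then $\alpha^2\mathcal V\le\omega\phi(x-w)$.
- If $\Lambda<q$, then $m\ge\sqrt\Lambda$, so $\alpha^2\mathcal V\le\omega\phi(x)\le\alpha\phi(x)$.

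Write $z^+=z-\alpha g$. Since $\|M\|\le1$ and $\alpha^2\le\Sigma$,

$$
\Sigma\,\mathbb E\phi(y_t)\le\Sigma\phi(x)-\alpha^2\|Mx\|^2+\tfrac{\alpha^2}2\mathbb E\|g\|^2,
$$

$$
\tfrac12\mathbb E\|z^+\|^2=\tfrac12\|z\|^2-\alpha\langle Mx,z\rangle+\tfrac{\alpha^2}2\mathbb E\|g\|^2.
$$

Use $\alpha z=\Sigma x-Yy_{t-1}-\omega w$ and the identity $\langle Mx,d\rangle=\phi(x)+\phi(d)-\phi(x-d)$. They give

$$
\Sigma\phi(x)-\alpha\langle Mx,z\rangle\le Y\phi(y_{t-1})+\omega\phi(w)-\alpha\phi(x)-\omega\phi(x-w).
$$

Add the last three displays. The two negative terms absorb $\alpha^2\mathcal V$, so

$$
\mathbb E\big[\Sigma\phi(y_t)+\tfrac12\|z^+\|^2\big]\le Y\phi(y_{t-1})+\omega\phi(w)+\tfrac12\|z\|^2.
$$

**Accuracy.** Sum this inequality over an epoch. Use $y_0=w$, $Y+m\omega=\Lambda$ and convexity of $\phi$. It follows that the expectation of $\Lambda\phi(w)+\frac12\|z\|^2$ does not increase between epochs. The weights are deterministic, and the final weight is at least $\bar\Lambda=2\chi/\theta$.

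On $\operatorname{Im}M$ we have $\|v\|^2/(2\chi)\le\phi(v)\le\|v\|^2/2$. In case 1 the initial potential is at most $\|v^0\|^2$, so

$$
\mathbb E\|w\|^2\le2\chi\|v^0\|^2/\bar\Lambda=\theta\|v^0\|^2.
$$

In case 2 it is at most $2\chi\phi(v^0)$, so $\mathbb E\phi(w)\le\theta\phi(v^0)$.

**Cost.** An epoch with $\Lambda<q$ multiplies $\Lambda$ by at least $3/2$. It has at most $2\sqrt\Lambda$ steps, and uses each $M_i$ at most $4\Lambda/q$ times in expectation. Together these epochs take $O(\sqrt{\bar\Lambda})$ steps and $O(\min\{\bar\Lambda/q,1\})$ uses.

An epoch with $\Lambda\ge q$ raises the weight to at least

$$
\Lambda+\tfrac12\sqrt{q\Lambda}\ge(\sqrt\Lambda+\sqrt q/5)^2.
$$

There are at most $5\sqrt{\bar\Lambda/q}$ such epochs, and none if $\bar\Lambda\le q$. Each has $O(\sqrt q)$ steps and at most $1+mp\le5$ expected uses of each $M_i$. Adding the two contributions proves the lemma. ∎

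## C. Proof of Lemma 4.1

For the operators (4), we have $\|M\|\le1$, and (3) gives $\|M_i\|\le1/q$. The kernel of $M$ is $\mathbf 1\otimes\ker\widetilde S$, which is the direction space of $\widetilde{\mathcal A}$.

Let $v\perp\ker M$. The average of its blocks is orthogonal to $\ker\widetilde S$, so

$$
\|Jv\|^2\le s\|\widetilde{\mathbf C}Jv\|^2\le2s\|\widetilde{\mathbf C}Qv\|^2+\tfrac s2\|(I-J)v\|^2.
$$

Also $\|(I-J)v\|^2\le2\langle v,(I-Q)v\rangle$. Hence $\|v\|^2\le6s\langle v,Mv\rangle$, and (1) holds with $\chi=6s$.

Given an input $v^0$, let $v^*$ be its projection onto $\widetilde{\mathcal A}$. Although $v^*$ is unknown, the nodes can compute

$$
M_0(v-v^*)=M_0v,\qquad M_i(v-v^*)=\tfrac12QU_i\widetilde C_i^\top\big(\widetilde C_i(Qv)_i-\tilde c_i\big).
$$

The outer factor $Q$ is applied once to the sum over the sampled nodes. A step therefore needs $O(1)$ applications of $Q$ and two products at each sampled node. Lemma 2.4(1) shows that $v^0\mapsto w$ is a rough projector with the stated costs. ∎

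## D. Proof of Lemma 4.2

**The feasible set.** The second row of (5) vanishes exactly when $\mathbf{Cx}=\mathbf c$. The first row then splits into

$$
J(\mathbf{Ax}-\mathbf b)=0,\qquad (I-Q)\mathbf y=-E(\mathbf{Ax}-\mathbf b).
$$

Thus $G=-(I-Q)^+E$, where $+$ denotes the pseudoinverse. Its norm is at most $\delta/(1-\delta)\le1$.

**Upper spectral bounds.** The linear part of $r$ is

$$
B(\mathbf x,\mathbf y)=\big(Q\mathbf{AHx}+(I-Q)\mathbf y,\ \ 2\delta(I-\mathbf H)\mathbf x\big).
$$

Let $B_0$ be its column block for $\mathbf y$, and $B_i$ its column block for $x_i$. Since $0\preceq\mathbf H\preceq I$, we have $\|B\|^2\le3$. By (3),

$$
\|B_i\|^2\le\frac5{4q}+4\delta^2=\frac9{4q}\qquad(i\ge1).
$$

Put $M_i=\frac13B_iB_i^\top$ for $i\ge0$, so that $M=\frac13BB^\top$. The first two conditions in (1) hold.

**Lower spectral bound.** Fix $(\mathbf x,\mathbf y)$ with $J\mathbf y=0$. Let $B(\mathbf x,\mathbf y)=(d_1,d_2)$ have norm $\varrho$. We construct a nearby point of $\ker B$.

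Put $\mathbf x'=\mathbf{Px}$. By (2), $0\preceq\mathbf H-\mathbf P\preceq\delta(I-\mathbf P)$. Hence $\|d_2\|\ge\delta\|\mathbf x-\mathbf x'\|$, and

$$
\|\mathbf x-\mathbf x'\|\le2\sqrt q\,\varrho,\qquad\|\mathbf{Hx}-\mathbf x'\|\le\varrho.
$$

Since $Jd_1=J\mathbf{AHx}$, it follows that $\|J\mathbf{Ax}'\|\le2\varrho$.

The operator $(J\mathbf{AP})(J\mathbf{AP})^\top=\frac1n\mathbf 1\mathbf 1^\top\otimes S_A$ has nonzero spectrum at least $1/a$. Let $\mathbf x''$ be the projection of $\mathbf x'$ onto $\ker J\mathbf{AP}$. Then $\|\mathbf x'-\mathbf x''\|\le2\sqrt a\,\varrho$. Moreover $\mathbf x'-\mathbf x''\in\operatorname{Im}\mathbf P$, so $\mathbf{Cx}''=0$. As $q\le a$, we obtain $\|\mathbf x-\mathbf x''\|\le4\sqrt a\,\varrho$.

Put $\mathbf y''=G\mathbf{Ax}''$. Then $(\mathbf x'',\mathbf y'')\in\ker B$, and

$$
(I-Q)(\mathbf y-\mathbf y'')=d_1-Q\mathbf{AH}(\mathbf x-\mathbf x'').
$$

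On $\ker J$ we have $I-Q\succeq\frac12I$, so $\|\mathbf y-\mathbf y''\|\le10\sqrt a\,\varrho$. The squared distance from $(\mathbf x,\mathbf y)$ to $\ker B$ is therefore at most $116a\varrho^2$. Thus (1) holds with $\chi=348a\ge q$.

**The projector.** Given $u=(\mathbf x,\mathbf y)$, let $e$ be $u$ minus its projection onto $\mathcal A_0$. Write $e=B^\top v^*$ with $v^*\in\operatorname{Im}B$. Since $Be=r(u)$,

$$
\phi(v)=\tfrac16\|B^\top v-e\|^2,\qquad\nabla\phi(v)=Mv-\tfrac13r(u).
$$

Compute $r(u)$ once, apply Lemma 2.4(2) from $v^0=0$, and return $u-B^\top w$. The displacement is orthogonal to $\ker B$. The expected squared distance to $\mathcal A_0$ is $6\,\mathbb E\phi(w)\le\theta\|e\|^2$.

For $v=(\lambda,\nu)$, we have

$$
B_i^\top v=H_iA_i^\top(Q\lambda)_i+2\delta(I-H_i)\nu_i.
$$

The subsequent multiplication by the sampled $B_i$ needs one common application of $Q$. So a step uses $O(1)$ applications of $Q$, and $O(1)$ products with $A_i$, $A_i^\top$ and $H_i$ at each sampled node.

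Computing $r(u)$ adds $O(1)$ to the load, which is covered by $\sqrt{a/q}\ge1$. Each use of $H_i$ or $h_i$ costs $O(\sqrt{\kappa_C}\log2q)$ products with $C_i$ and $C_i^\top$. ∎

## E. Proof of Theorem 4.3

Use Lemma 4.1 with parameter $q$ and Lemma 4.2 with parameter $q_A$. Applied to their respective blocks, the two maps form a rough projector onto $\mathcal A=\mathcal A_0\times\widetilde{\mathcal A}$.

The function $F(\mathbf x,\mathbf y,\tilde{\mathbf x})=\sum_if_i(x_i,\tilde x_i)$ is convex and $L$-smooth. Any two points of $\mathcal A$ satisfy $\|\mathbf y-\mathbf y'\|\le\|\mathbf x-\mathbf x'\|$, because $\|G\mathbf A\|\le1$. By Assumption 3.1, $F$ is therefore $\mu/2$-strongly convex on $\mathcal A$.

Its minimizer is $(\mathbf x^*,G(\mathbf{Ax}^*-\mathbf b),\mathbf 1\otimes\tilde x^*)$. The radius in Theorem 2.3 is thus at most the $R$ of Section 4.3, and $O(T)$ iterations give error $\varepsilon$.

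Each iteration uses one gradient per node and one call of each projector. All remaining operations are local linear combinations. Multiplying the costs in Lemmas 4.1 and 4.2 by $O(T)$ proves the theorem. ∎

## F. Proof of Theorem 5.2

We combine four known devices: the chain of Nesterov (2004), independent copies of it (Lan and Zhou, 2018), adaptive assignment of its links (Woodworth and Srebro, 2016), and a path placed inside a node (Yarmoshik et al., 2024a). The matrices below are written before rescaling. Variables and constraints that are not mentioned are absent.

### F.1 Chains

For $K>0$ and $\eta_0=1$, consider

$$
\min_{\eta\in\ell_2}\ \sum_{k\ge1}\big[\eta_k^2+K(\eta_k-\eta_{k-1})^2\big]. \tag{9}
$$

The optimality equations give $\eta_k=\rho^k$, where $\rho\in(0,1)$ solves $\rho+1/\rho=2+1/K$. Since $2\cosh t\ge2+t^2$, we have $\rho\ge e^{-1/\sqrt K}$.

Each instance consists of $r$ independent chains that reduce to (9). The variables of a chain are divided into levels $k\ge1$. The squared norm of level $k$ of the solution is proportional to $\rho^{2k}$, with the same constant in every chain.

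Suppose that discovering level $k$ of a chain requires at least $(k-1)\gamma$ calls of a given oracle, and that no call is charged to two chains. Let $N$ be the total number of calls, and let $k_j$ be the highest discovered level of chain $j$. The output vanishes on higher levels, so Jensen's inequality gives

$$
\varepsilon\ge\mathbb E\,\frac1r\sum_j\rho^{2k_j}\ge\rho^{\,2(1+\mathbb EN/(r\gamma))}.
$$

For $K\ge1/9$ and $\varepsilon\le e^{-12}$, it follows that

$$
\frac{\mathbb EN}n\ge\frac{r\gamma}{4n}\sqrt K\,\log\frac1\varepsilon. \tag{10}
$$

In every application below, $K\ge1/9$.

### F.2 Gradients and Local Constraints

Put $l=\lfloor\sqrt{\kappa_C}/6\rfloor\ge1$. A *wire* is a vector $p\in\mathbb R^{3l}$ held by one node, with local constraints $p(j+1)-p(j)=0$. Define

$$
\operatorname{in}(p)=\frac1{\sqrt l}\sum_{j\le l}p(j),\qquad\operatorname{out}(p)=\frac1{\sqrt l}\sum_{j>2l}p(j).
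$$

A feasible wire satisfies $\operatorname{in}(p)=\operatorname{out}(p)$ and $\|p\|^2=3\operatorname{in}(p)^2$.

In a *cut* wire, the row $p(2l+1)-p(2l)=0$ is replaced by the two rows $p(2l)=0$ and $p(2l+1)=0$. A feasible cut wire is zero. Intact wires carry one extra zero row, so both kinds have the same indices.

In both cases the constraint matrix $C$ has $\|C\|^2\le4$. For $p\perp\ker C$, telescoping gives $|p(j)|\le\sqrt{3l}\,\|Cp\|$, so $\|p\|^2\le9l^2\|Cp\|^2$. Any collection of wires therefore has condition number at most $36l^2\le\kappa_C$.

A product with $C_i$ or $C_i^\top$ extends the discovered part of a wire by at most one coordinate. Passing from the first $l$ coordinates to $p(2l)$ takes at least $l$ such products at the node that holds the wire.

Give each node its own sequence of wires $p_1,p_2,\dots$ and the function

$$
f_i=\frac\mu2\sum_k\|p_k\|^2+\frac{L-\mu}4\sum_k\big(\operatorname{in}(p_k)-\operatorname{out}(p_{k-1})\big)^2,\qquad\operatorname{out}(p_0):=1.
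$$

The linear forms in the second sum have disjoint supports and squared norms at most $2$. Hence $f_i$ is $L$-smooth. On the feasible set the problem reduces to (9) with $K=(\kappa_f-1)/6$.

Each new level costs its node one gradient and $l$ local products. Apply (10) with $r=n$, and with $\gamma=1$ or $\gamma=l$. This proves the gradient bound and the term $\sqrt{\kappa_C}$.

### F.3 Coupled Constraints

Put $\sigma^2=3/a\le1$. Level $k$ of a chain contains a scalar $t_{i,k}$ at every node, and a wire $p_{i,k}$ at every node of a set $V$. Row $k$ of the coupled constraint is

$$
\sum_{i\in V}\big(\operatorname{in}(p_{i,k})-\operatorname{out}(p_{i,k-1})\big)+\sigma\sum_{i=1}^nt_{i,k}=\mathbb 1[k=1],\qquad p_{i,0}:=0.
$$

The objective is $\frac\mu2\sum\|p_{i,k}\|^2+\frac L2\sum t_{i,k}^2$.

At each level exactly $h$ wires are *working*. Every other wire is either cut or *detached*, meaning that its terms are deleted from the coupled constraint. These other wires vanish at the solution.

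The rows of $A_i$ have disjoint supports and squared norms at most $3$. The scalars have no local constraints, so $S_A\succeq\sigma^2I$. The coupled condition number is therefore at most $a$.

Let $\eta_k$ be the sum of $\operatorname{in}(p_{i,k})$ over the working wires. At the solution, the working wires of a level are equal, and so are its scalars. The objective becomes

$$
\frac{3\mu}{2h}\sum_k\eta_k^2+\frac L{2n\sigma^2}\sum_k(\eta_k-\eta_{k-1})^2.
$$

This is (9) with $K=\kappa_fah/(9n)$.

Gradients discover nothing, since the objective is diagonal. Level $k$ is first reached through row $k$. Row $k+1$ is first reached by traversing a working wire $p_{i,k}$ and then multiplying by $A_i$.

**Randomized methods.** Take $n$ chains with disjoint variables and rows. In chain $j$, let $V=\{j\}$ and $h=1$. The spectral bounds remain valid. Each level of chain $j$ costs node $j$ one product with $A_j$ and $l$ local products.

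If $\kappa_fa\ge n$, then (10) with $r=n$ gives the entries $\sqrt{a/n}$ and $\sqrt{a\kappa_C/n}$. If $\kappa_fa<n$, the bound for $C$ already follows from F.2.

**Deterministic methods.** Take one chain, let $V$ contain all nodes, and put $h=\lceil n/2\rceil$. Then $K\ge\kappa_fa/18$. We choose the working wires during the run.

*For $A$.* No answer depends on the status of $p_{i,k}$ until row $k$ is discovered and node $i$ then calls $A_i$ or $A_i^\top$. Detach this wire at the first $\lfloor n/2\rfloor$ nodes that do so, and let the others work. Reaching row $k+1$ from row $k$ then takes at least $\gamma=n/2$ calls.

*For $C$.* Before row $k+1$ is discovered, no answer depends on whether $p_{i,k}$ is cut until its coordinate $2l$ has been discovered. Cut the first $\lfloor n/2\rfloor$ wires of level $k$ that reach this coordinate, and let the others work. More than $n/2$ wires, at different nodes, must reach it before row $k+1$ can be discovered. Hence $\gamma=nl/2$.

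When the method stops, complete the undecided levels arbitrarily with $h$ working wires each. The resulting fixed instance reproduces the run. Inequality (10) with $r=1$ gives the entries $\sqrt a$ and $\sqrt{a\kappa_C}$.

### F.4 Shared Variable Constraints

Level $k$ of a chain now consists of two coordinates $p_k,t_k$ of $\tilde x$. Every $f_i$ equals $\frac\mu2\|p\|^2+\frac L2\|t\|^2$, summed over the chains. The row

$$
p_k-p_{k-1}+\sigma t_k=\mathbb 1[k=1],\qquad p_0:=0,
$$

is stored by a set $V_k$ of $h$ nodes. The other nodes store a zero row in its place.

Suppose $h\ge5n/s$, and put $\sigma^2=5n/(hs)\le1$. The operator $\Theta$ formed by the rows of one chain satisfies $\sigma^2I\preceq\Theta\Theta^\top\preceq5I$. Hence $\|\widetilde C_i\|^2\le5$. On each chain $\widetilde S=\frac hn\Theta^\top\Theta$, so the shared condition number is at most $s$. Eliminating $t$ gives (9) with $K=\kappa_fhs/(5n)$.

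**Randomized methods.** Take $h=\lceil5n/s\rceil\le n$ and $r=\lfloor n/h\rfloor\ge n/(2h)$. Assign all rows of each chain to its own group of $h$ nodes. Each level needs a product in that group, so $\gamma=1$. Since $h\le1+5n/s$,

$$
\frac rn\sqrt K\ge\frac12\sqrt{\frac{\kappa_fs}{5nh}}=\Omega\Big(\sqrt{\kappa_f}\,\min\big\{s/n,\sqrt{s/n}\big\}\Big).
$$

**Deterministic methods.** Take $r=1$ and $h=\lceil n/2\rceil\ge5n/s$, and fix $V_1$. No answer depends on $V_{k+1}$ before $p_k$ is discovered. After that moment, exclude from $V_{k+1}$ the first $\lfloor n/2\rfloor$ nodes that multiply by $\widetilde C_i$ or $\widetilde C_i^\top$. Complete the instance as in F.3.

Then $\gamma=n/2$ and $K\ge\kappa_fs/10$, so (10) gives the entry $\sqrt s$. ∎

## G. Proof of Proposition 5.3

The method combines Point-SAGA (Defazio, 2016) for the shared variable with a primal-dual coordinate step (Zhang and Xiao, 2017) for the coupled constraint.

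Let $X_i=\{x:C_ix=c_i\}$. Let $\widetilde X$ be the feasible set of $\tilde x$, and let $\widetilde P$ project onto its direction space. Put

$$
\nu=1+\sqrt{\kappa_fa/n},\qquad\gamma=\nu/L,\qquad\sigma=\mu\nu.
$$

**The exact method.** The state consists of $x_i\in X_i$, $g_i\in\operatorname{Im}\widetilde P$, $\xi\in\widetilde X$ and $y\in\operatorname{Im}S_A$. Each starts at the point of least norm in its set. One step computes

$$
\hat\xi=\xi-\frac\gamma n\sum_jg_j,\qquad\hat y=y+\frac\sigma n\sum_j(A_jx_j-b_j).
$$

It then draws $i$ uniformly and finds

$$
(x_i^+,\xi_i)=\operatorname*{arg\,min}_{(x,\xi')\in X_i\times\widetilde X}\ f_i(x,\xi')+\langle A_i^\top\hat y,x\rangle-\langle g_i,\xi'\rangle+\sigma\|x-x_i\|^2+\frac{\|\xi'-\hat\xi\|^2}{4\gamma}.
$$

With $\Delta x=x_i^+-x_i$ and $\Delta g=(\hat\xi-\xi_i)/(2\gamma)$, it sets

$$
g_i^+=g_i+\Delta g,\qquad\xi^+=\hat\xi-\gamma\Delta g,\qquad y^+=\hat y+\sigma A_i\Delta x.
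$$

The other nodes keep their values. The sums are stored and updated. After one initial product per node, a step therefore needs one product with $A_i$ and one with $A_i^\top$.

**Convergence.** At the solution, the vectors $g_i^*=\widetilde P\nabla_{\tilde x}f_i(x_i^*,\tilde x^*)$ sum to zero. There is also $y^*\in\operatorname{Im}S_A$ with $P_i(\nabla_xf_i(x_i^*,\tilde x^*)+A_i^\top y^*)=0$ for all $i$. From now on, each variable denotes its difference from the corresponding optimal value.

Let $d_i=(d_i^x,d_i^\xi)$ be the difference between $\nabla f_i$ at the computed minimizer and at the solution. The optimality conditions read

$$
P_id_i^x=-P_iA_i^\top\hat y-2\sigma\Delta x,\qquad\widetilde Pd_i^\xi=g_i^+. \tag{11}
$$

Hence

$$
m_i:=\langle d_i,(x_i^+,\xi_i)\rangle=-\langle\hat y,A_ix_i^+\rangle-2\sigma\langle\Delta x,x_i^+\rangle+\langle g_i^+,\hat\xi\rangle-2\gamma\langle g_i^+,\Delta g\rangle.
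$$

Strong convexity and cocoercivity give $2m_i\ge\mu\|x_i^+\|^2+\mu\|\xi_i\|^2+\|d_i\|^2/L$. Define

$$
V=\frac{\|\xi\|^2}\gamma+\frac{\|y\|^2}\sigma+2\sum_j\big(\gamma\|g_j\|^2+\sigma\|x_j\|^2\big).
$$

Taking expectation over $i$, we have $\xi=\hat\xi+\gamma\mathbb Eg_i$ and $y=\hat y-\sigma\mathbb EA_ix_i$. Expanding the squares gives

$$
\frac{\mathbb E\|\xi^+\|^2-\|\xi\|^2}\gamma=\mathbb E\big[-2\langle\hat\xi,g_i^+\rangle+\gamma\|\Delta g\|^2\big]-\frac{\|\xi-\hat\xi\|^2}\gamma,
$$

$$
\frac{\mathbb E\|y^+\|^2-\|y\|^2}\sigma\le\mathbb E\big[2\langle\hat y,A_ix_i^+\rangle+\sigma\|\Delta x\|^2\big]-\frac{\|y-\hat y\|^2}\sigma.
$$

The last term of $V$ changes by

$$
4\gamma\langle g_i^+,\Delta g\rangle-2\gamma\|\Delta g\|^2+4\sigma\langle x_i^+,\Delta x\rangle-2\sigma\|\Delta x\|^2.
$$

The inner products add up to $-2m_i$. Therefore $\mathbb EV^+\le V-\mathcal D$, where

$$
\mathcal D=\mathbb E\Big[\mu\|x_i^+\|^2+\mu\|\xi_i\|^2+\frac{\|d_i\|^2}L+\gamma\|\Delta g\|^2+\sigma\|\Delta x\|^2\Big]+\frac{\|\xi-\hat\xi\|^2}\gamma+\frac{\|y-\hat y\|^2}\sigma.
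$$

It remains to bound $V$ by a multiple of $\mathcal D$.

- Since $\|g_i^+\|\le\|d_i\|$, the last term of $V$ is at most $4n\nu\mathcal D$.
- Since $\hat\xi=\xi_i+2\gamma\Delta g$, we have $\|\hat\xi\|^2/\gamma\le(2\kappa_f/\nu+8)\mathcal D$.
- Since $\hat y\in\operatorname{Im}S_A$, we have $\|\hat y\|^2\le a\,\mathbb E\|P_iA_i^\top\hat y\|^2$. By (11), $\|\hat y\|^2/\sigma\le(2a\kappa_f/\nu+8a)\mathcal D$.

Using $a\kappa_f\le n\nu^2$ and $1\le a\le n$, we obtain $V\le46n\nu\mathcal D$. Thus $O(n\nu\log(1/\varepsilon))$ steps suffice, with output $(x_i,\xi)$ at node $i$. The load for $A$ is $O(\nu\log(1/\varepsilon))$.

**Finite implementation.** Once $A_i^\top\hat y$ is known, the minimization involves no further product with $A_i$. Neither do the initial projections. Theorem 4.3 with $q=1$ and no coupled constraint computes them to any accuracy, using finitely many zero-respecting calls of the other oracles.

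Each exact step is a Lipschitz function of the state on the ambient space, and the number of steps is fixed in advance. Sufficiently accurate inner solutions therefore change the output by an arbitrarily small amount. ∎
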